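# Extra Wake-Ups Can Slow Down Distributed Asynchronous Optimization: A Sharp Law for the Activation Probabilities

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Distributed Asynchronous Primal Dual algorithm (DAPD) of Bianchi, Hachem and Iutzeler, agent $n$ wakes up with probability $p_n$ at each iteration. We determine how the speed on a given convex problem depends on these probabilities. Up to constants, it depends only on the numbers $1/p_n+1/p_m$ attached to the edges. Suppose that the error is halved in $K$ iterations, and that these numbers change by a relative amount $\delta$, a common factor being ignored. The new halving time is then at most of order $K+\delta^2K^2$. This order is attained on every connected graph and for every pair of activation laws. Hence waking one agent more often can square the running time, and letting one agent skip turns can beat the synchronous algorithm by a square root. Equal probabilities behave differently. For every averaged operator, randomized coordinate descent and the synchronous iteration then need the same number of block updates, up to a factor depending only on the averaging parameter.

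## I. Introduction

Consider $N\ge2$ agents placed at the nodes of a connected graph $G=(V,E)$, who cooperate to solve
$$\inf_{x\in\mathcal X}\ \sum_{n=1}^N f_n(x)+g_n(x).\tag{1}$$
Here $\mathcal X$ is a Euclidean space, all functions are convex, and the $f_n$ are smooth. In DAPD [1], a random set of agents wakes up at each iteration, and each of them makes a gradient step and a proximal step. The step sizes do not involve the activation probabilities $p_n$, and the algorithm converges whenever these are positive. One expects that extra wake-ups can only help. The authors of [1] regard their experiments with one active agent as being at a disadvantage for this reason, and the same intuition is recorded in [4, Sec. 3.2].

We ask whether this is true. More generally, we fix the problem and the step sizes, and ask how the time needed to halve the error responds when $p$ is replaced by $p'$. Define the *round-trip time* of an edge $e=\{n,m\}$ as $r_e=1/p_n+1/p_m$. It is the mean time for one endpoint to wake up and then the other. Define $r'_e$ in the same way from $p'$, and set
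$$\delta(p,p')=\log\max_{e\in E}\frac{r'_e}{r_e}-\log\min_{e\in E}\frac{r'_e}{r_e}.\tag{2}$$

We prove three results.

1. For any averaged operator, the halving time of the randomized Krasnosel'skii–Mann iteration is, up to a constant, that of a deterministic flow which depends only on $p$. With equal probabilities, every linear rate of the synchronous algorithm therefore transfers to the asynchronous one, and conversely.
2. For DAPD, a halving time $K$ under $p$ becomes $O(K+\delta^2K^2)$ under $p'$, on every convex problem.
3. For every graph and every pair $p,p'$, quadratic problems in dimension four attain this order. The slowdown occurs even when $p'\ge p$.

Almost sure convergence of randomized coordinate fixed point iterations was proved in [1]–[3]. Linear rates are known when the operator contracts toward its fixed point [4], [6], and under metric subregularity [5]. These hypotheses make the error contract at each iteration, and the resulting bounds follow the worst single step. Primal-dual iterates can be much faster than their worst step, and such bounds can then be off by a square (Remark 4). Our first result needs no such hypothesis. To our knowledge, the second and third have no counterpart in the literature.

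The closest precursor of the first result is due to Paeng, Park and Ryu [7, Sec. 4]. For equal probabilities, they compare the random iterates with an averaged deterministic iteration, in order to detect infeasibility. We use the same completion of squares, but charge the deviation to the progress made by either process. Deterministic comparisons between iterations and flows are surveyed in [8].

Even, Hendrikx and Massoulié [9] observed a Braess paradox when links are added to a network with communication delays. Here there are no delays and the graph is fixed. For Glauber dynamics, the effect of extra updates was studied in [10], [11]. Our examples start from the known spiraling of splitting methods on two nearly parallel lines [12]. They are guided by an electrical analogy, for which see [13].

Section II treats general averaged operators. Section III contains the main theorem, and Section IV an example with three agents. The longer proofs are in the Appendix.

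## II. Coordinate Descent and Its Mean Flow

### A. Halving times

Let $\mathcal Z=\mathcal Z_1\times\dots\times\mathcal Z_N$ be an orthogonal product of Euclidean spaces. Let $T:\mathcal Z\to\mathcal Z$ be $\alpha$-averaged, with $0<\alpha<1$. In terms of $S=I-T$, this means that
$$\langle Sz-Sz',z-z'\rangle\ge\tfrac1{2\alpha}\|Sz-Sz'\|^2\quad\text{for all }z,z'.\tag{3}$$
We assume that $F=\operatorname{fix}T$ is neither empty nor equal to $\mathcal Z$.

An *activation law* $\xi$ is the common law of i.i.d. random subsets $\xi^k$ of $\{1,\dots,N\}$ with marginals $p_n=\mathbb P[n\in\xi^k]>0$. The blocks may be correlated within an iteration. The algorithm sets $z^{k+1}_n=(Tz^k)_n$ for $n\in\xi^{k+1}$, and $z_n^{k+1}=z_n^k$ otherwise.

Let $P$ multiply block $n$ by $p_n$, and put $\langle z,z'\rangle_p=\langle z,P^{-1}z'\rangle$. Let $D_p(z)$ be the distance from $z$ to $F$ in the norm $\|\cdot\|_p$. For $z^\star\in F$, the conditional mean of $\|z^{k+1}-z^\star\|_p^2-\|z^k-z^\star\|_p^2$ is $\|Tz^k-z^\star\|^2-\|z^k-z^\star\|^2$. As in [1], [2], this gives
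$$\mathbb E[D_p(z^{k+1})^2\mid z^k]\le D_p(z^k)^2-\tfrac{1-\alpha}{\alpha}\|Sz^k\|^2.\tag{4}$$
The *halving time* of the algorithm is
$$\mathcal K(\xi)=\inf\{k\in\mathbb N:\ \mathbb E\,D_p(z^k)^2\le\tfrac14D_p(z^0)^2\ \text{ for all }z^0\}\in[1,\infty].$$
By the Markov property, $\mathbb E\,D_p(z^k)^2\le4^{-\lfloor k/\mathcal K(\xi)\rfloor}D_p(z^0)^2$.

For any positive vector $p$, the *$p$-flow* is the equation $\dot y=-PSy$. By (3), it is nonexpansive for $\|\cdot\|_p$. Hence $\|\dot y(t)\|_p$ is nonincreasing. Also by (3),
$$D_p(y(t))^2+\frac1\alpha\int_0^t\|Sy\|^2\le D_p(y(0))^2.\tag{5}$$
Let $H(p)$ be the least $t$ such that $D_p(y(t))\le\frac12D_p(y(0))$ for all trajectories, with $H(p)=\infty$ if there is none.

Clearly $H(\theta p)=H(p)/\theta$ for $\theta>0$. Since $\|\dot y\|_p\le2(\max_np_n)D_p(y)$, we also have $H(p)\ge1/(3\max_np_n)$. Finally, suppose that every trajectory loses a fraction at least $\eta$ of $D_p^2$ in time $t$. Iterating gives
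$$H(p)\le t\lceil\eta^{-1}\log4\rceil\le\tfrac52\,t/\eta.\tag{6}$$
The same statement holds for $\mathcal K$, with losses taken in expectation.

### B. Comparison with the flow

**Theorem 1.** *Let $y$ be the $p$-flow started from $z^0$. For every $k$,*
$$\mathbb E\|z^k-y(k)\|_p^2\le\frac{\alpha}{1-\alpha}\Big(D_p(z^0)^2-\max\big\{\mathbb E\,D_p(z^k)^2,\ D_p(y(k))^2\big\}\Big).\tag{7}$$
*Consequently,*
$$\frac{1-\alpha}{20}\,H(p)\le\mathcal K(\xi)\le\frac{60}{1-\alpha}\,H(p).$$

The proof is in Appendix A. Inequality (7) says that the two processes can separate only if both make progress. Combining the theorem with $H(\theta p)=H(p)/\theta$ gives the following.

**Corollary 1.** *Suppose that $p_n=\bar p$ for all $n$, and let $\mathcal K_{\rm sync}$ be the halving time of $z^{k+1}=Tz^k$. Then $\bar p\,\mathcal K(\xi)$ and $\mathcal K_{\rm sync}$ are within a factor $1200/(1-\alpha)^2$ of each other.*

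*Remark 1.* Since (7) holds for each starting point, it is useful even when $\mathcal K=\infty$. Suppose that the flow halves $D_p$ in time $k\in\mathbb N$ from every point of $\{D_p\le R\}$. The proof of Theorem 1, the maximal inequality for (4), and Markov's inequality then give
$$\mathbb P[D_p(z^{jk})>\varepsilon]\le\big(R^{-2}+\varepsilon^{-2}e^{-j(1-\alpha)/8}\big)D_p(z^0)^2.$$

### C. Changing the probabilities

The next lemma is proved in Appendix B.

**Lemma 1.** *Let $p,p'\in[a,b]^N$ with $a>0$, and let $\delta_0=\max_n|p_n-p'_n|$. Then $H(p')\le C\,H(p)\,(1+\delta_0^2H(p))$, where $C$ depends only on $a$ and $b$.*

## III. Distributed Optimization

### A. The DAPD operator

Write $n\sim m$ for adjacent agents, $d_n$ for the degree of $n$, and $d_{\min}$ for the least degree. The inner product of $\mathcal X$ is $(\cdot|\cdot)$ and its norm is $|\cdot|$. We fix $G$ and $\tau,\rho,\bar L>0$ satisfying the step size condition of [1],
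$$\tau^{-1}-\rho^{-1}>\bar L/(2d_{\min}).$$
A *problem* is an instance of (1), in any dimension, that satisfies the hypotheses of [1], which we recall.

**Assumption 1.** *Each $f_n$ is convex with an $\bar L$-Lipschitz gradient. Each $g_n$ is proper, convex and lower semicontinuous. The infimum in (1) is attained, and $\bigcap_n\operatorname{ri}\operatorname{dom}g_n\ne\emptyset$.*

Agent $n$ owns the block $z_n=(x_n,(\lambda_{nm})_{m\sim n})$. Put $\operatorname{div}_n\lambda=\sum_{m\sim n}\lambda_{nm}$. DAPD is the algorithm of Section II for the operator $T(x,\lambda)=(v,\ell)$ given by
$$\begin{aligned}
\ell_{nm}&=\frac{\lambda_{nm}-\lambda_{mn}}2+\frac{x_n-x_m}{2\rho},\\
v_n&=\operatorname{prox}_{\tau g_n/d_n}\Big[x_n-\frac{\tau}{d_n}\big(\nabla f_n(x_n)+\operatorname{div}_n(2\ell-\lambda)\big)\Big].
\end{aligned}\tag{8}$$
When all agents are always active, this is the synchronous algorithm DADMM+ of [1].

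A point is fixed if and only if the $x_n$ are all equal, $\lambda$ is antisymmetric, and $-\operatorname{div}_n\lambda\in\partial g_n(x_n)+\nabla f_n(x_n)$ for all $n$. Such points exist by Assumption 1.

We equip $\mathcal Z$ with the Vũ–Condat product $\langle z,z'\rangle=(z|Wz')$, where
$$(Wz)_n=\tau^{-1}d_nx_n+\operatorname{div}_n\lambda,\qquad(Wz)_{nm}=x_n+\rho\lambda_{nm}.$$
The blocks of distinct agents are orthogonal for this product. Let $\alpha_1=\bar L/(2d_{\min}(\tau^{-1}-\rho^{-1}))<1$. Completing the square in $\lambda$ gives
$$\tfrac{\bar L}{2}\textstyle\sum_n|x_n|^2\le\alpha_1\|z\|^2.\tag{9}$$

Call a triple $(\zeta,\sigma,x)\in\mathcal Z\times\mathcal Z\times\mathcal X^N$ *consistent* if $\zeta=(v,\ell)$ with $\ell$ antisymmetric, and
$$(W\sigma)_n=\gamma_n+\operatorname{div}_n\ell,\qquad(W\sigma)_{nm}=\mu_{nm}-v_n\tag{10}$$
for some symmetric $\mu$ and some $\gamma_n\in\partial g_n(v_n)+\nabla f_n(x_n)$. The next lemma restates the usual monotonicity argument [18], [19] in the form that we need.

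**Lemma 2.** *For each $z=(x,\lambda)$, the triple $(Tz,Sz,x)$ is consistent. If $\Delta$ denotes the difference between two consistent triples, then*
$$\langle\Delta\zeta,\Delta\sigma\rangle=\textstyle\sum_n(\Delta v_n|\Delta\gamma_n)\ge-\frac{\bar L}{4}\sum_n|\Delta x_n-\Delta v_n|^2.\tag{11}$$

*Proof.* The first equation in (10) is the optimality condition of the proximal step. The second holds with $\mu_{nm}=\frac12(x_n+x_m+\rho\lambda_{nm}+\rho\lambda_{mn})$. In $\langle\Delta\zeta,\Delta\sigma\rangle$, the two products of $\Delta v$ with $\Delta\ell$ cancel, and $\Delta\ell$ is orthogonal to $\Delta\mu$. The inequality follows from the monotonicity of $\partial g_n$, the $1/\bar L$-cocoercivity of $\nabla f_n$, and Young's inequality. ∎

By (9) and (11), condition (3) holds with $\alpha=1/(2-\alpha_1)$. Equations (8) and (10) also show that, for $n\sim m$,
$$x_n-x_m,\quad\lambda_{nm}+\lambda_{mn},\quad\gamma_n+\operatorname{div}_n\lambda\quad\text{are all }O(\|Sz\|).\tag{12}$$

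### B. The main result

Fix $p_*\in(0,1]$. From now on, the positive constants $c,C,K_0$, and those implied by $O(\cdot)$, depend only on $G,\tau,\rho,\bar L,p_*$. They do not depend on the problem or on its dimension.

**Theorem 2.** *Let $\xi,\xi'$ be activation laws with marginals $p,p'\in[p_*,1]^N$, and let $\delta=\delta(p,p')$.*

*(i) On every problem with $\mathcal K(\xi)<\infty$,*
$$\mathcal K(\xi')\le C\big(\mathcal K(\xi)+\delta^2\mathcal K(\xi)^2\big).$$

*(ii) For every $K\ge K_0$, there is a problem in $\mathbb R^4$, made of linear constraints and one quadratic cost, such that*
$$\mathcal K(\xi)\le K\qquad\text{and}\qquad\mathcal K(\xi')\ge c\,(K+\delta^2K^2).$$

The proof is in Appendix D. In particular, a relative change of order $K^{-1/2}$ in the probabilities costs at most a constant factor, and this scale is sharp.

**Corollary 2.**

*(i) The ratio $\mathcal K(\xi')/\mathcal K(\xi)$ is bounded over the problems with $\mathcal K(\xi)<\infty$ if and only if $r'$ is proportional to $r$. On a non-bipartite graph, this means that $p'$ is proportional to $p$. On a bipartite graph, it means that $1/p'_n=\theta/p_n\pm h$ for some $\theta>0$ and $h\in\mathbb R$, with opposite signs on the two sides.*

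*(ii) Suppose that some edge does not contain agent $n$. Raising $p_n$ alone, by any fixed amount, turns a halving time at most $K$ into one of order at least $K^2$ on suitable problems, for all large $K$.*

*(iii) Suppose that the round-trip times of $\xi$ are not all equal. For all large $K$, there is a problem on which DAPD halves the error in $K$ iterations, while DADMM+ needs order $K^2$.*

*Proof.* We have $r'=\theta r$ if and only if $1/p'_n-\theta/p_n$ takes opposite values at the two ends of each edge. This gives (i). In (ii) and (iii) we have $\delta>0$, taking $p'=(1,\dots,1)$ in (iii). ∎

The step from Lemma 1 to Theorem 2(i) is the following invariance property, proved in Appendix C.

**Proposition 1.** *Let $p,p'\in[a,b]^N$, with $a>0$, have the same round-trip times. Then $H(p)\le C\,H(p')$ on every problem, where $C$ may also depend on $a$ and $b$.*

*Remark 2.* Lemma 1 and Proposition 1 are proved one trajectory at a time. They therefore also hold for flows restricted to the starting points within distance $R$ of $F$, with $R$ multiplied by a constant on the right-hand side.

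### C. The case without proximal terms

On a fixed graph, the slowdown requires the functions $g_n$. The following is proved in Appendix E.

**Proposition 2.** *Suppose that all $g_n$ vanish. Let $f=\sum_nf_n$ and $X^\star=\operatorname{argmin}f$. Let $\nu\in[0,\infty]$ be the largest constant such that $|\nabla f(x)|\ge\nu\operatorname{dist}(x,X^\star)$ outside $X^\star$. For every law with marginals in $[p_*,1]$,*
$$c\,(1+1/\nu)\le\mathcal K(\xi)\le C\,(1+1/\nu).$$

## IV. An Illustration

The following example is analytic, and no simulation is involved. Take the path $1-2-3$, and write the points of $\mathbb R^4$ as $(u_1,u_2,w_1,w_2)$. For a small $\varepsilon>0$, the three agents hold respectively the constraints
$$w_1=\varepsilon u_1,\qquad w_1=w_2=0,\qquad w_2=\varepsilon u_2.$$
Agent 2 also holds the cost $\frac\varepsilon2(u_1+u_2)^2$. The solution is $0$. Up to fixed numerical factors, this is the problem of Appendix D.

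Each edge carries an oscillation between a primal and a dual variable, whose frequency is proportional to $\varepsilon/\sqrt{r_e}$. The cost damps the sum of the two oscillations, but not their difference.

When all agents have the same probability $\bar p$, the two frequencies agree and the difference persists. Start from $x_n^0=(1,-1,0,0)$ and $\lambda^0=0$. Then (7) and (17) below give, for $k\le\varepsilon^{-2}$,
$$\mathbb E\Big|x_n^k-\cos\big(\bar p\,\varepsilon k\sqrt{\tau/(8\rho)}\big)\,x_n^0\Big|^2\le C(\varepsilon+\varepsilon^2k).$$
In particular, the primal estimates of DADMM+ keep oscillating for order $\varepsilon^{-2}$ iterations.

Now let agents 1 and 2 be always active, and let agent 3 skip each iteration with probability $1/2$. The round-trip times become $2$ and $3$. The oscillations drift out of phase, so that the cost damps both. The halving time drops to $O(\varepsilon^{-1})$.

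*Remark 3.* The constraints are not essential. Replace each constraint $\psi(x)=0$ by the penalty $\psi(x)^2/(2\varepsilon^2)$ in $g_n$, and add $\varepsilon^2|x|^2/2$ to every $f_n$. This changes $T$ by $O(\varepsilon^2)$ and leaves $F$ unchanged, so Appendix D applies verbatim. Every agent then has a strongly convex quadratic cost.

*Remark 4.* With the cost $\frac\varepsilon2(u_1^2+u_2^2)$ instead, the halving time is of order $\varepsilon^{-1}$ for every fixed law (Appendix D, Step 5). Yet by (16), there are points from which one iteration removes only a fraction $O(\varepsilon^2)$ of $D_p^2$. A bound based on one-step contraction thus gives $\varepsilon^{-2}$ at best, whereas Corollary 1 transfers the correct order from the synchronous algorithm.

## V. Conclusions and Perspectives

With equal probabilities, asynchrony changes the work needed to halve the error only by a constant factor. With unequal probabilities, DAPD is governed by the round-trip times of the edges, and its worst-case sensitivity to them is exactly of order $K+\delta^2K^2$. We have not tracked how the constants in Theorem 2 and Proposition 2 depend on the graph, so large networks with smooth costs remain to be studied. It would also be useful to know whether agents can detect a resonance locally and adjust their probabilities to remove it.

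## Appendix

### A. Proof of Theorem 1

Condition on $z^k$. For $s\in[0,1]$, put $u=Sz^k$, $v=Sy(k+s)$ and $\bar z(s)=z^k-sPu$. By (3),
$$\frac{d}{ds}\|\bar z(s)-y(k+s)\|_p^2\le-\frac1\alpha\|u-v\|^2+2s\langle Pu,u-v\rangle.$$
The conditional mean of $z^{k+1}$ is $\bar z(1)$. The blocks being orthogonal, its conditional variance for $\|\cdot\|_p$ is $\|u\|^2-\langle Pu,u\rangle$. Adding these contributions,
$$\mathbb E\big[\|z^{k+1}-y(k+1)\|_p^2\mid z^k\big]\le\|z^k-y(k)\|_p^2+\int_0^1\psi\,ds,$$
where
$$\psi=\|u\|^2-\tfrac1\alpha\|u-v\|^2-2s\langle Pu,v\rangle.$$

We bound $\psi$ in two ways. Since $-4\langle u_n,v_n\rangle\le\|u_n-v_n\|^2$ for each block, we have $\psi\le\|u\|^2$. Since $0\le\alpha^{-1}-sp_n\le\alpha^{-1}$, maximizing over $u$ gives
$$\psi=-\tfrac{1-\alpha}\alpha\|u\|^2+2\langle u,(\alpha^{-1}I-sP)v\rangle-\tfrac1\alpha\|v\|^2\le\tfrac1{1-\alpha}\|v\|^2.$$
Sum over the iterations, using (4) with the first bound and (5) with the second. This proves (7).

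Now divide all distances by $D_p(z^0)$, and put $a=(\mathbb E\,D_p(z^k)^2)^{1/2}$, $b=D_p(y(k))$ and $\kappa=\alpha/(1-\alpha)$. By (7) and Minkowski's inequality, $|a-b|\le\sqrt{\kappa(1-a^2)}$. If $b\le1/2$, then
$$\tfrac12\le(1-a)+|a-b|\le(1+\sqrt\kappa)\sqrt{1-a^2}.$$
As $(1+\sqrt\kappa)^2\le2/(1-\alpha)$, we get $1-a^2\ge(1-\alpha)/8$. The same implication holds with $a$ and $b$ exchanged. Apply (6), first with $k=\lceil H(p)\rceil\le3H(p)$ and then with $k=\mathcal K(\xi)$. ∎

### B. Proof of Lemma 1

Assume that $H(p)<\infty$. Let $y$ and $y'$ be the $p$-flow and the $p'$-flow from the same point $z\notin F$, and divide all distances by $D_{p'}(z)$. The two norms are equivalent, so $D_{p'}(y(t))\le1/2$ for $t=CH(p)$. Put $\eta=1-D_{p'}(y'(t))^2$.

We have $\dot y'=-PSy'+(P-P')Sy'$, and $PS$ is monotone for $\langle\cdot,\cdot\rangle_p$. By the Cauchy–Schwarz inequality and (5),
$$\|y'(t)-y(t)\|_{p'}\le C\delta_0\int_0^t\|Sy'\|\le C\delta_0\sqrt{t\eta}.$$
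Hence $\frac12\le\eta+C\delta_0\sqrt{t\eta}$, which gives $\eta\ge c/(1+\delta_0^2t)$. Conclude with (6). ∎

### C. Proof of Proposition 1

We turn a slow trajectory of one flow into an approximate trajectory of the other by shifting the local time of each agent. A similar device, retiming, is used for circuits [14].

Put $q_n=1/p_n$, $q'_n=1/p'_n$, $h_n=q'_n-q_n$ and $h=\max_n|h_n|$. The hypothesis says that $h_n=-h_m$ whenever $n\sim m$.

Let $z=(x,\lambda)$ be a $p$-flow, and let $v,\ell,\gamma,\mu$ be the associated quantities in (8) and (10). They are Lipschitz functions of $z$, and
$$q_n(W\dot z)_n=-\gamma_n-\operatorname{div}_n\ell,\qquad q_n(W\dot z)_{nm}=v_n-\mu_{nm}.\tag{13}$$
For $t\ge h$, define $\hat z(t)$ by
$$\begin{aligned}
q'_n(W\hat z)_n&=q_n(Wz)_n-\int_t^{t+h_n}\gamma_n+\frac{h_n}{2\tau}\sum_{m\sim n}(x_n+x_m),\\
q'_n(W\hat z)_{nm}&=q_n(Wz)_{nm}+\int_t^{t+h_n}v_n+\frac{\rho h_n}{2}(\lambda_{nm}-\lambda_{mn}).
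\end{aligned}\tag{14}$$

Let $\omega(t)=\|\dot z(t-h)\|_p$. The speed is nonincreasing. Hence on $[t-h,t+h]$ the residual $Sz$ is $O(\omega(t))$, and $z,v,\gamma$ vary by $O(\omega(t))$. By (12), the last two terms in each line of (14) add up to $h_n$ times the corresponding component of $Wz$, with an error $O(\omega)$. Therefore $\hat z=z+O(\omega)$.

Put $\hat\sigma=-P'^{-1}d\hat z/dt$. Differentiating (14) and using (13), we find
$$(W\hat\sigma)_n=\gamma_n(t+h_n)+\operatorname{div}_n\hat\ell,\qquad(W\hat\sigma)_{nm}=\hat\mu_{nm}-v_n(t+h_n),$$
where
$$\hat\ell_{nm}=\ell_{nm}-\frac{h_n}{2\tau}(\dot x_n+\dot x_m),\qquad\hat\mu_{nm}=\mu_{nm}-\frac{\rho h_n}2(\dot\lambda_{nm}-\dot\lambda_{mn}).$$
Because $h_n=-h_m$, the array $\hat\ell$ is antisymmetric and $\hat\mu$ is symmetric. Set $\hat v_n=v_n(t+h_n)$, $\check x_n=x_n(t+h_n)$ and $\hat\zeta=(\hat v,\hat\ell)$. The triple $(\hat\zeta,\hat\sigma,\check x)$ is then consistent. Moreover, $\hat\sigma$, $\hat z-\hat\zeta$ and $\check x-\hat v$ are all $O(\omega)$.

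Let $t_0=h+1$, let $y$ be the $p'$-flow with $y(t_0)=z(t_0)$, and put $s=Sy$. Write
$$\hat z-y=(\hat\zeta-Ty)+(\hat z-\hat\zeta-s).$$
Using (11) and (9) for the first part,
$$\begin{aligned}
\frac12\frac d{dt}\|\hat z-y\|_{p'}^2&=-\langle\hat\zeta-Ty,\hat\sigma-s\rangle-\langle\hat z-\hat\zeta-s,\hat\sigma-s\rangle\\
&\le\tfrac12(\|s\|+C\omega)^2-\|s\|^2+C\omega\|s\|+C\omega^2\ \le\ C\omega^2.
\end{aligned}$$
Since $\omega$ is nonincreasing and $\omega(t_0)^2\le\int_0^1\|\dot z\|_p^2$, we obtain for $t\ge t_0$
$$\|z(t)-y(t)\|_p^2\le C\omega(t_0)^2+C\int_{t_0}^t\omega^2\le C\int_0^t\|Sz\|^2.$$

Assume that $H(p')<\infty$, and divide all distances by $D_p(z(0))$. For $t=t_0+CH(p')$ we have $D_p(y(t))\le1/2$. With $\eta=1-D_p(z(t))^2$, the last display and (5) give $\frac12\le\eta+C\sqrt\eta$. Thus $\eta\ge c$. By (6), and since $H(p')\ge c$, we get $H(p)\le Ct\le CH(p')$. ∎

### D. Proof of Theorem 2

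By Theorem 1, it suffices to prove both statements with $H$ in place of $\mathcal K$. Note that $\delta\le C$.

**Part (i).** If $\delta$ exceeds a small constant, apply Lemma 1 directly.

Otherwise let $\theta=\min_er'_e/r_e$, so that $r'-\theta r=O(\delta)$. The linear map $q\mapsto(q_n+q_m)_{\{n,m\}\in E}$ has a linear right inverse on its range, and this range contains $r'-\theta r$. Hence there is a vector $p''$, with $1/p''_n=1/p'_n+O(\delta)$, whose round-trip times are $\theta r$. For small $\delta$, its entries lie in $[p_*/2,2]$. Proposition 1 gives $H(p'')\le CH(p/\theta)\le CH(p)$. Apply Lemma 1 to $p''$ and $p'$.

**Part (ii).** We proceed in five steps.

*Step 1: two pairs of agents.* Let $R(a,b)$ be the effective resistance between $a$ and $b$ when edge $e$ has resistance $r_e$. Define $R'$ from $r'$ in the same way. Let $\theta+\beta$ and $\theta$ be the maximum and the minimum of $R'/R$ over pairs of distinct agents. Suppose that they are attained at $(a_1,b_1)$ and $(a_2,b_2)$. Write $R_i=R(a_i,b_i)$ and $R'_i=R'(a_i,b_i)$. We claim that
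$$R'_1/R_1-R'_2/R_2=\beta\ge c\,\delta.\tag{15}$$

Let $L$ be the Laplacian with conductances $1/r_e$, and $\Pi$ the orthogonal projector onto $\mathbf 1^\perp$. The identity $R(a,b)=L^+_{aa}+L^+_{bb}-2L^+_{ab}$ gives $L^+=-\frac12\Pi R\Pi$, and likewise for $L'$. Since $R'-\theta R=O(\beta)$, we get $L'^+-\theta L^+=O(\beta)$. The nonzero eigenvalues of both matrices lie in $[c,C]$, so $L'-L/\theta=O(\beta)$. The off-diagonal entries give $r'_e/r_e=\theta+O(\beta)$, which proves (15).

*Step 2: the problem and its slow variables.* Write the points of $\mathbb R^4$ as $(u,w)$ with $u,w\in\mathbb R^2$. For $i=1,2$, agent $a_i$ holds the constraint $w_i=\varepsilon\sqrt{R'_i}\,u_i$, and agent $b_i$ holds the constraint $w_i=0$. Each $g_n$ is the indicator function of the constraints held by $n$. One arbitrary agent has $f_n=\frac\varepsilon2u^{\mathsf T}Bu$, and the other $f_n$ vanish. The matrix $B\succeq0$ will be chosen later, with $\|B\|\le C$.

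Assumption 1 holds for $0\le\varepsilon\le c$. The residual $S_\varepsilon$ is linear, and $S_\varepsilon=S_0+\varepsilon S_1+O(\varepsilon^2)$.

Let $\varepsilon>0$. The only feasible point is $0$. At a fixed point, the divergence of $\lambda$ in the plane $(u_i,w_i)$ is supported on $\{a_i,b_i\}$. Its two values are opposite and are normal to two distinct lines, so they vanish. Hence
$$F=\{(0,\lambda):\ \lambda\text{ antisymmetric},\ \operatorname{div}\lambda=0\},$$
which does not depend on $\varepsilon$.

The space $\ker S_0\supset F$ consists of the points such that:

- $x_n=(u,0)$ for all $n$, and $\lambda$ is antisymmetric;
- $\operatorname{div}\lambda$ has no $u$-component;
- the $w_i$-component of $\operatorname{div}\lambda$ is $j_i(\mathbf 1_{a_i}-\mathbf 1_{b_i})$ for some $j_i\in\mathbb R$.

On this space $(x_n|\operatorname{div}_n\lambda)=0$. Therefore
$$\|z\|_p^2=M|u|^2+\rho\sum_er_e|\lambda_e|^2,\qquad M=\tau^{-1}\sum_er_e.$$
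Let $\mathcal N$ be the $p$-orthogonal complement of $F$ in $\ker S_0$. Its elements are parametrized by $(u,j)$, and their flows have the least energy for the given divergence. By Thomson's principle [17], on $\mathcal N$ we have
$$\|z\|_p^2=M|u|^2+\rho\sum_iR_ij_i^2.$$

For $z\in\ker S_0$ we have $\ell=\lambda$, and $v_n$ is the projection of $x_n-\frac\tau{d_n}(\nabla f_n(x_n)+\operatorname{div}_n\lambda)$ onto the subspace of agent $n$. Up to $O(\varepsilon^2\|z\|)$, the component of $x_n-v_n$ in the plane $(u_i,w_i)$ is thus
$$\Big(\frac{\tau}{d_n}\partial_{u_i}f_n,\ 0\Big)+\mathbf 1_{\{n=a_i\}}\,\varepsilon\sqrt{R'_i}\,\Big(\frac{\tau j_i}{d_n},\ -u_i\Big).$$
Pairing with $W\tilde z$, for $\tilde z\in\ker S_0$, gives
$$\langle\tilde z,S_1z\rangle=\tilde u^{\mathsf T}Bu+\sum_i\sqrt{R'_i}\,(\tilde u_ij_i-\tilde j_iu_i).\tag{16}$$

Define $A:\mathcal N\to\mathcal N$ by $\langle\tilde z,Az\rangle_p=\langle\tilde z,S_1z\rangle$. In the orthonormal coordinates $U_i=\sqrt M\,u_i$ and $J_i=\sqrt{\rho R_i}\,j_i$, the equation $\dot z=-Az$ reads
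$$\dot U_i=-\omega_iJ_i-\frac{(BU)_i}{M},\qquad\dot J_i=\omega_iU_i,\qquad\omega_i=\sqrt{\frac{R'_i}{M\rho R_i}}.$$
By (15), $\omega_1-\omega_2\ge c\delta$.

The same construction for $p'$ gives a space $\mathcal N'$ and an operator $A'$. Its two frequencies are equal, since $R_i$ is then replaced by $R'_i$.

*Step 3: reduction to the slow variables.* This is first-order perturbation theory [15], with explicit error terms. The range of a monotone linear operator is the orthogonal complement of its kernel. Hence $PS_\varepsilon$ maps into $F^\perp$, on which $D_p=\|\cdot\|_p$. Also, $F^\perp=\mathcal N\oplus\mathcal N_1$ orthogonally, where $\mathcal N_1=\operatorname{ran}PS_0$. As $S_0$ is one of finitely many fixed operators, $\|S_0z\|\ge c\|z\|_p$ on $\mathcal N_1$.

For $z\in\mathcal N$, the vector $Az-PS_1z$ lies in $\mathcal N_1$. There is thus a linear map $\chi:\mathcal N\to\mathcal N_1$, with $\|\chi\|\le C$, such that $PS_0\chi z=Az-PS_1z$. It follows that, on $\mathcal N$,
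$$PS_\varepsilon(I+\varepsilon\chi)=(I+\varepsilon\chi)\,\varepsilon A+O(\varepsilon^2).$$
Both $e^{-tPS_\varepsilon}$ and $e^{-sA}$ are nonexpansive. Duhamel's formula yields
$$\|e^{-tPS_\varepsilon}z-e^{-\varepsilon tA}z\|_p\le C(\varepsilon+\varepsilon^2t)\|z\|_p\qquad(z\in\mathcal N).\tag{17}$$
The same holds for $p'$.

On $\mathcal N_1$, inequality (3) shows that $e^{-tPS_0}$ decays at a rate at least $c$. Its norm there is at most $1/8$ at some time $t_1\le C$. For $\varepsilon\le c$, the norm of $e^{-tPS_\varepsilon}$ on $\mathcal N_1$ is then at most $1/4$ at time $t_1$, and hence at all later times. Together with (17), this gives
$$\|e^{-sA}\|\le\tfrac18,\quad s\ge1,\quad\varepsilon s\le c\qquad\Longrightarrow\qquad H(p)\le s/\varepsilon.\tag{18}$$

*Step 4: the case where $\delta^2K$ exceeds a large constant.* Choose $B$ so that $u^{\mathsf T}Bu=\delta(u_1+u_2)^2$.

Under $p'$, the frequencies are equal. The plane $\{U_1+U_2=J_1+J_2=0\}$ is therefore invariant under $A'$, and $e^{-sA'}$ acts on it as a rotation. By (17),
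$$H(p')\ge c\,\varepsilon^{-2}.$$

Under $p$, we use the classical passage from observability to decay [16]. Take a solution of $\dot z=-Az$ with initial norm one, and put $\phi=U_1+U_2$. Its squared norm decreases at the rate $2\delta\phi^2/M$.

Let $\phi^0$ be the corresponding function for $B=0$ and the same initial point. Then $\phi^0(s)=\sum_i\varrho_i\cos(\omega_is+\vartheta_i)$ with $\varrho_1^2+\varrho_2^2=1$. Since $\omega_i\ge c$ and $\omega_1-\omega_2\ge c\delta$,
$$\int_0^{s_0}(\phi^0)^2\ge\frac{s_0}2-\frac C\delta\ge\frac{s_0}4\qquad\text{for }s_0=\frac{4C}{\delta}.$$
Duhamel's formula gives $|\phi(s)-\phi^0(s)|\le(2\delta/M)\int_0^s|\phi|$. In $L^2(0,s_0)$, we deduce
$$\|\phi^0\|\le(1+2\delta s_0/M)\|\phi\|\le C\|\phi\|.$$
The squared norm thus loses at least $c\delta s_0\ge c$ by time $s_0$. Repeating this a bounded number of times gives $\|e^{-sA}\|\le1/8$ for $s=C/\delta$. By (18),
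$$H(p)\le\frac{C}{\varepsilon\delta}\qquad\text{whenever }\varepsilon\le c\delta.$$

Take $\varepsilon=C/(\delta K)$. The condition $\varepsilon\le c\delta$ holds because $\delta^2K$ is large. We obtain $H(p)\le K$ and $H(p')\ge c\delta^2K^2\ge c(K+\delta^2K^2)$.

*Step 5: the remaining case $\delta^2K\le C$.* Choose $B=I$. The slow system consists of two independent damped oscillators, whose coefficients lie in a compact subset of $(0,\infty)$. Hence $\|e^{-sA}\|\le1/8$ for $s=C$, and (18) gives $H(p)\le C/\varepsilon$. Since $\|A'\|\le C$, inequality (17) gives $H(p')\ge c/\varepsilon$.

Take $\varepsilon=C/K$, which is small enough for $K\ge K_0$. Then $H(p)\le K$ and $H(p')\ge cK\ge c(K+\delta^2K^2)$. ∎

### E. Proof of Proposition 2

By Theorem 1, it suffices to estimate $H(p)$.

For the lower bound, fix $\bar x\in\mathcal X$. Set $x_n=\bar x$, and choose an antisymmetric $\lambda$ with $\operatorname{div}_n\lambda=\nabla f(\bar x)/N-\nabla f_n(\bar x)$. Then $\|Sz\|\le C|\nabla f(\bar x)|$. As the speed of the flow is nonincreasing,
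$$c\operatorname{dist}(\bar x,X^\star)\le D_p(z)\le CH(p)\,|\nabla f(\bar x)|.$$
Hence $H(p)\ge c/\nu$, and we already know that $H(p)\ge1/3$.

For the upper bound, assume that $\nu>0$. Take any $z$, and put $s=Sz$ and $\bar x=x_1$. By (12), $x_n=\bar x+O(\|s\|)$ and $\operatorname{div}_n\ell=-\nabla f_n(\bar x)+O(\|s\|)$. We reach a fixed point by moving $\bar x$ to the nearest minimizer and correcting $\ell$ along a spanning tree. This shows that
$$D_p(z)\le C\big(\|s\|+\operatorname{dist}(\bar x,X^\star)\big).$$

Let $z^\star$ be the $p$-projection of $z$ onto $F$, with primal value $x^\star$. Define
$$\phi_n(v)=f_n(v)-f_n(x^\star)-(\nabla f_n(x^\star)|v-x^\star)\ge0.$$
Convexity and smoothness give $(v_n-x^\star|\nabla\phi_n(x_n))\ge\phi_n(v_n)-\frac{\bar L}2|x_n-v_n|^2$. By (9) and the equality in (11),
$$\langle s,z-z^\star\rangle\ge(1-\alpha_1)\|s\|^2+\textstyle\sum_n\phi_n(v_n).$$

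Smoothness also gives $\phi_n(\bar x)\le2\phi_n(v_n)+\bar L|v_n-\bar x|^2$. Moreover,
$$\textstyle\sum_n\phi_n(\bar x)=f(\bar x)-\min f\ge\frac\nu2\operatorname{dist}(\bar x,X^\star)^2,$$
as one sees by integrating $|\nabla f|^2$ along the gradient flow of $f$. Combining these estimates,
$$D_p(z)^2\le C(1+1/\nu)\langle s,z-z^\star\rangle.$$
Along the $p$-flow, the derivative of $D_p^2$ is $-2\langle s,z-z^\star\rangle$. Therefore $H(p)\le C(1+1/\nu)$. ∎

## References

[1] P. Bianchi, W. Hachem and F. Iutzeler, "A coordinate descent primal-dual algorithm and application to distributed asynchronous optimization," *IEEE Trans. Automat. Control*, vol. 61, 2016. arXiv:1407.0898.

[2] F. Iutzeler, P. Bianchi, P. Ciblat and W. Hachem, "Asynchronous distributed optimization using a randomized alternating direction method of multipliers," *IEEE CDC*, 2013.

[3] P. L. Combettes and J.-C. Pesquet, "Stochastic quasi-Fejér block-coordinate fixed point iterations with random sweeping," *SIAM J. Optim.*, vol. 25, 2015.

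[4] P. L. Combettes and J.-C. Pesquet, "Stochastic quasi-Fejér block-coordinate fixed point iterations with random sweeping II: Mean-square and linear convergence," arXiv:1704.08083.

[5] P. Latafat, N. M. Freris and P. Patrinos, "A new randomized block-coordinate primal-dual proximal algorithm for distributed optimization," arXiv:1706.02882.

[6] R. Hannah and W. Yin, "More iterations per second, same quality – why asynchronous algorithms may drastically outperform traditional ones," arXiv:1708.05136.

[7] J. Paeng, J. Park and E. K. Ryu, "Coordinate-update algorithms can efficiently detect infeasible optimization problems," arXiv:2305.12211.

[8] J. Peypouquet and S. Sorin, "Evolution equations for maximal monotone operators: Asymptotic analysis in continuous and discrete time," *J. Convex Anal.*, vol. 17, 2010.

[9] M. Even, H. Hendrikx and L. Massoulié, "Asynchronous speedup in decentralized optimization," arXiv:2106.03585.

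[10] Y. Peres and P. Winkler, "Can extra updates delay mixing?" *Comm. Math. Phys.*, vol. 323, 2013.

[11] A. E. Holroyd, "Some circumstances where extra updates can delay mixing," *J. Stat. Phys.*, vol. 145, 2011.

[12] H. H. Bauschke, J. Y. Bello Cruz, T. T. A. Nghia, H. M. Phan and X. Wang, "The rate of linear convergence of the Douglas–Rachford algorithm for subspaces is the cosine of the Friedrichs angle," *J. Approx. Theory*, vol. 185, 2014.

[13] S. Boyd, T. Parshakova, E. K. Ryu and J. J. Suh, "Optimization algorithm design via electric circuits," *NeurIPS*, 2024.

[14] C. E. Leiserson and J. B. Saxe, "Retiming synchronous circuitry," *Algorithmica*, vol. 6, 1991.

[15] T. Kato, *Perturbation Theory for Linear Operators*, Springer, 1966.

[16] A. Haraux, "Une remarque sur la stabilisation de certains systèmes du deuxième ordre en temps," *Portugal. Math.*, vol. 46, 1989.

[17] P. G. Doyle and J. L. Snell, *Random Walks and Electric Networks*, MAA, 1984.

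[18] B. C. Vũ, "A splitting algorithm for dual monotone inclusions involving cocoercive operators," *Adv. Comput. Math.*, vol. 38, 2013.

[19] L. Condat, "A primal-dual splitting method for convex optimization involving Lipschitzian, proximable and linear composite terms," *J. Optim. Theory Appl.*, vol. 158, 2013.
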